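# Approximability of convex quadratic maximization with the nonnegative orthogonal constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a convex quadratic function can be maximized in polynomial time over the nonnegative $n\times r$ matrices with orthonormal columns. For the trace objective of nonnegative principal component analysis, a randomized rounding of the optimizer over the Stiefel manifold loses at most a factor $\alpha_r$ in expectation, where $\alpha_r$ is defined by an $r$-dimensional Gaussian extremal problem. We prove that, for every fixed $r$, no polynomial-time algorithm achieves a smaller constant factor unless the exponential time hypothesis fails. For general objectives $\|\mathcal TX+b\|^2$ and fixed $r$, we locate the best factor to within an additive one. Every factor below a second Gaussian constant $\tau_r$ is NP-hard, while a randomized polynomial-time algorithm achieves $\tau_r+1+\varepsilon$ when $n\ge 2r+2$. Both constants equal $(1+o(1))\,r/(2\ln r)$. We also deduce hardness of approximation for the $\ell_1$ and quadratic penalty problems on the Stiefel manifold, at every fixed positive penalty parameter.

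## 1 Introduction

For $n\ge r$, let $\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}\mid X^\top X=I_r\}$, and let $\mathcal S_+^{n,r}$ consist of its entrywise nonnegative members. The columns of such a matrix have disjoint supports. We consider

$$\max_{X\in\mathcal S_+^{n,r}}\ q(X):=\|\mathcal TX+b\|^2, \tag{1.1}$$

where $\mathcal T$ is a linear map into a Euclidean space, and its special case

$$\operatorname{opt}(A):=\max_{X\in\mathcal S_+^{n,r}}\operatorname{tr}(X^\top AX),\qquad A\succeq0. \tag{1.2}$$

Problem (1.2) is nonnegative principal component analysis with $r$ components [5]. Since $\|X\|_F$ is constant on the feasible set, every quadratic objective takes the form (1.1) after a constant is added, although this changes approximation ratios.

The penalty methods for this constraint are compared in practice by the objective values they reach, but their convergence theory concerns stationary points. We ask what objective value an efficient method can guarantee. An algorithm has *factor* $\alpha$ if it returns a feasible point whose value is at least $1/\alpha$ times the maximum.

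### 1.1 Related works

Qian, Pan and Xiao [1] keep the Stiefel constraint and penalize negative entries. They prove error bounds and exact penalty results, excluding zero rows when $n>r>1$, and report solutions of good quality. Jiang et al. [2] instead keep nonnegativity and penalize the loss of orthogonality. Chen, He and Zhang [3] obtain a global error bound with the optimal exponent $1/2$. Wang, Liu and Chen [4] reach an approximate stationary point in $O(\varepsilon^{-2})$ iterations. These results do not give polynomial-time approximation factors.

Solving (1.2) exactly is NP-hard already for $r=1$ [6]. Asteris, Papailiopoulos and Dimakis [7] give an approximation scheme for fixed $r$ and data of bounded rank. Charikar and Hu [8] approximate a different objective, the residual of orthogonal nonnegative matrix factorization, within a constant. For $r=1$, the factor $2$ is folklore, and there is average-case evidence that the spectral bound cannot be improved [9]. Related hardness results concern quantum proofs with nonnegative amplitudes [10]. We make no priority claim for $r=1$, but we know of no earlier matching bounds for general $r$.

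Gaussian constants are known to govern other quadratic problems. Examples are kernel clustering [11, 12], the little Grothendieck problem [13], and, up to polynomial losses, quadratic maximization over broad classes of convex bodies [14]. Two features of our feasible set prevent a direct use of the reductions in [11–13]. A solution can put all its mass on very few rows, and different columns can occupy different parts of the instance.

### 1.2 Our contributions

Let $\phi(z)=\max_{j\le r}(z_j)_+^2$, and let $g$ be a standard Gaussian vector in $\mathbb R^r$. Define

$$\beta_r=\max_{C}\ \mathbb E\,\phi(Cg),\qquad \alpha_r=\frac r{\beta_r},\qquad \tau_r=\max_{B\ne0}\frac{\sum_jB_{jj}^2}{\mathbb E\,\phi(Bg)}. \tag{1.3}$$

Here $B$ and $C$ are $r\times r$ matrices, and the rows of $C$ are unit vectors. Both $\alpha_r$ and $\tau_r$ are $(1+o(1))r/(2\ln r)$.

Our first result determines the approximation threshold of (1.2) for every fixed $r$, assuming the exponential time hypothesis (ETH). Dropping nonnegativity and rounding achieves the factor $\alpha_r$ in expectation (Theorem 1). Under ETH, no polynomial-time algorithm achieves a smaller constant (Theorem 2). The lower bound is the main step. We construct data sets that either have $r$ almost nonnegative, almost disjoint components, or look Gaussian in every $r$-dimensional projection. The construction starts from a theorem of Harrow and Montanaro [15], whose connection with fourth moments and tensor powers was developed in [17].

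Our second result concerns (1.1) with fixed $r$. A randomized algorithm achieves the factor $\tau_r+1+\varepsilon$ for $n\ge2r+2$ (Theorem 3), and every factor below $\tau_r$ is NP-hard (Theorem 4). The algorithm combines Gaussian rounding [21] with subspace enumeration [7, 22]. The reduction follows the plan of [13], with a soundness estimate that remains valid when the mass is concentrated.

Section 5 transfers the lower bounds to the $\ell_1$ and quadratic penalty problems of [1]. All our hard instances have $n$ much larger than $r$, and their data are not required to be entrywise nonnegative.

### 1.3 Notation

We write $[k]=\{1,\dots,k\}$ and $z_\pm=\max(\pm z,0)$. The all-ones vector is $e$, the coordinate vectors are $e_j$, and $x_j$ is the $j$th column of $X$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

Square roots, eigendecompositions, semidefinite programs and Gaussian samples are treated as exact. Inverse-polynomial accuracy suffices for the complexity statements, since each has a constant slack. The lower bounds apply to randomized algorithms under the randomized forms of the respective hypotheses.

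## 2 Preliminaries

### 2.1 Gaussian estimates

The function $\phi$ is convex and positively homogeneous of degree two, and $\sqrt\phi$ is $1$-Lipschitz.

**Lemma 1.**

1. If $G,G'$ are centered Gaussian vectors in $\mathbb R^r$ and $\operatorname{Cov}G\preceq\operatorname{Cov}G'$, then $\mathbb E\phi(G)\le\mathbb E\phi(G')$. If all coordinates of $G$ have variance at most one, then $\mathbb E\phi(G)\le\beta_r$.
2. For all $K,\varepsilon>0$ there is $\delta>0$ with the following property. Let $\xi_l$ be finitely many independent centered vectors in $\mathbb R^r$ with $\sum_l\mathbb E\|\xi_l\|^2\le K$ and $\sum_l\mathbb E\|\xi_l\|^4\le\delta$. Let $G$ be centered Gaussian with the covariance of $\sum_l\xi_l$. Then $|\mathbb E\phi(\sum_l\xi_l)-\mathbb E\phi(G)|\le\varepsilon$.

*Proof.* By Jensen's inequality, adding an independent centered vector cannot decrease $\mathbb E\phi$. This gives both claims in Item 1.

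If Item 2 fails, take counterexamples with $\delta\to0$ whose covariances converge. By Lyapunov's central limit theorem, the sums converge in law to the Gaussian vector with the limiting covariance. Moreover, $\mathbb E\|\sum_l\xi_l\|^4\le3K^2+\delta$, so the values of $\phi$ are uniformly integrable. Their expectations therefore converge, a contradiction. ∎

**Lemma 2.** We have $\alpha_1=\alpha_2=\tau_1=2$, and

$$\frac r{2\ln r+1}\le\alpha_r\le\frac r{\mathbb E\phi(g)}\le\tau_r\le(1+o(1))\frac r{2\ln r}.$$

*Proof.* The case $r=1$ is immediate. For $r=2$, the bound $\beta_r\le r/2$ is attained by opposite rows. A union bound gives

$$\beta_r\le2\ln r+\int_{2\ln r}^\infty\frac r2e^{-t/2}\,dt=2\ln r+1.$$

The choices $C=I$ and $B=I$ give the two middle inequalities.

For the last one, normalize $\mathbb E\phi(Bg)=1$. Each row of $B$ then has norm at most $\sqrt2$. After changing column signs and permuting indices, we may assume $B_{11}\ge\dots\ge B_{rr}\ge0$. For $2\le N\le r$, let $J$ be the index of the largest of $g_1,\dots,g_N$, and let $\mu_N=\mathbb Eg_J\sim\sqrt{2\ln N}$. For $j,k\le N$, symmetry shows that $\mathbb E[g_k1_{J=j}]$ is $\mu_N/N$ if $k=j$, and $-\mu_N/(N(N-1))$ otherwise. Hence

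$$1\ge\mathbb E(Bg)_J\ge\mu_N\Big(B_{NN}-\sqrt{2/(N-1)}\Big).$$

Thus $B_{NN}^2\le(1+o(1))/(2\ln N)$ as $N\to\infty$, uniformly in $B$. Summing over $N$ finishes the proof. ∎

### 2.2 Two hard promise problems

ETH implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ [18]. We use two known reductions.

**Fact 1** (Harrow and Montanaro [15], building on [16]). Fix $\eta>0$. A 3-CNF formula with $N$ clauses can be mapped in time $\exp(\sqrt N\operatorname{polylog}N)$ to a Hermitian operator $0\preceq M\preceq I$ on $\mathbb C^d\otimes\mathbb C^d$ such that

$$\max_{\|x\|=\|y\|=1}\langle x\otimes y,M(x\otimes y)\rangle$$

equals $1$ if the formula is satisfiable (the YES case), and is at most $\eta$ otherwise (the NO case). Under ETH, these cases therefore cannot be distinguished in time polynomial in $d$.

**Fact 2** (Label Cover [19]). For every $\eta>0$ there are $L,L'$ for which the following problem is NP-hard. The input is a bipartite graph with a map $\pi_{uw}:[L]\to[L']$ on each edge. A labeling $\ell$ satisfies the edge $(u,w)$ if $\pi_{uw}(\ell(u))=\ell(w)$. One must distinguish whether some labeling satisfies all edges, or every labeling satisfies at most an $\eta$ fraction.

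## 3 The threshold for trace maximization

### 3.1 Rounding the Stiefel solution

We first eliminate $X$ from (1.2). The same viewpoint underlies [7].

**Lemma 3.** If $A$ is the Gram matrix of $a_1,\dots,a_n$, then

$$\operatorname{opt}(A)=\max_{\|c_1\|=\dots=\|c_r\|=1}\ \sum_{i=1}^n\phi\big(\langle a_i,c_1\rangle,\dots,\langle a_i,c_r\rangle\big). \tag{3.1}$$

From any unit vectors $c_j$, one can construct in polynomial time a feasible $X$ whose value is at least the sum in (3.1).

*Proof.* Suppose that the columns of $X$ are nonnegative, have disjoint supports $S_j$, and have norms at most one. Let $c_j$ be a unit vector in the direction of $\sum_iX_{ij}a_i$. By Cauchy–Schwarz,

$$x_j^\top Ax_j=\Big(\sum_iX_{ij}\langle a_i,c_j\rangle\Big)^2\le\sum_{i\in S_j}\langle a_i,c_j\rangle_+^2 .$$

Summing over $j$ proves one inequality.

Conversely, assign each row whose summand in (3.1) is positive to a direction $c_j$ attaining it. This gives at most $r$ nonempty sets. While there are fewer than $r$, either make an unassigned row a singleton, or split a set into two nonempty parts that keep its direction. One of these is possible because $n\ge r$.

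For a set $S$ with direction $c$, take the unit column $x$ proportional to $(\langle a_i,c\rangle)_{i\in S}$. Then $x^\top Ax\ge\sum_{i\in S}\langle a_i,c\rangle^2$. For each remaining singleton, take the coordinate vector. ∎

**Algorithm 1** (input: $A\succeq0$ and an $r\times r$ matrix $C$ with unit rows).

1. Compute the $r$ leading eigenpairs, $AU=U\Lambda$, with $U\in\mathrm{St}(n,r)$.
2. Draw a Haar-distributed orthogonal $r\times r$ matrix $Q$.
3. Apply Lemma 3, with $a_i$ the rows of $A^{1/2}$ and $c_j$ the columns of $UQC^\top$.

**Theorem 1.** For all $n\ge r$, Algorithm 1 returns $X\in\mathcal S_+^{n,r}$ with

$$\mathbb E\operatorname{tr}(X^\top AX)\ge\frac{\mathbb E\phi(Cg)}r\max_{Y\in\mathrm{St}(n,r)}\operatorname{tr}(Y^\top AY).$$

Its factor in expectation is thus at most $\alpha_r$ for an optimal $C$, and at most $(1+o(1))r/(2\ln r)$ for $C=I$. For fixed $r$ and $\varepsilon>0$, the factor $\alpha_r+\varepsilon$ is achieved in deterministic polynomial time.

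*Proof.* Let $b_i$ be the rows of $U\Lambda^{1/2}$. The sum in (3.1) equals $\sum_i\phi(CQ^\top b_i)$. Since $Q^\top b_i$ is uniform on a sphere, homogeneity gives

$$\mathbb E\phi(CQ^\top b_i)=\|b_i\|^2\,\mathbb E\phi(Cg)/r.$$

Also, $\sum_i\|b_i\|^2=\operatorname{tr}\Lambda$, which is the Stiefel maximum by Ky Fan's theorem.

The matrix $CQ^\top$ has unit rows. Moving each row by at most $\delta$ on the sphere changes the sum by at most $2\delta\operatorname{tr}\Lambda$. Trying every matrix in a fixed net therefore gives the deterministic statement. ∎

### 3.2 The matching lower bound

Let $a$ be a random vector that takes the values $a(\omega)$ with probabilities $p_\omega$. We associate with it the Gram matrix $A$ of the vectors $\sqrt{p_\omega}\,a(\omega)$, adding zero vectors if needed to ensure $n\ge r$. Then $\|A\|=\|\mathbb E\,aa^\top\|$, and (3.1) becomes

$$\operatorname{opt}(A)=\max_{\|c_j\|=1}\mathbb E\,\phi\big(\langle a,c_1\rangle,\dots,\langle a,c_r\rangle\big). \tag{3.2}$$

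The next lemma produces a small gap between two moments, which we then amplify.

**Lemma 4.** From the operator $M$ of Fact 1 with $\eta=1/40000$, one can construct in time polynomial in $d$ a finitely supported real random vector $y$ with $\mathbb E\,yy^\top\preceq I$ and the following properties.

1. In the YES case, there is a unit vector $c$ such that $\zeta=\langle y,c\rangle$ satisfies
$$\zeta\ge0,\qquad\mathbb E\zeta^2=1,\qquad\mathbb E\zeta^{3/2}\le0.95\cdot3^{-1/4}.$$
2. In the NO case, $\mathbb E\langle y,c\rangle^4\le3.1\|c\|^4$ for all $c$.

*Proof.* **Step 1: a real operator.** Regard $\mathcal H=(\mathbb C^d)^{\otimes3}$ as $\mathbb R^p$, where $p=2d^3$. Define a real-linear map $\mathcal J:\mathbb R^{p\times p}\to(\mathcal H\otimes\mathcal H)^2$ by

$$\mathcal J(uv^\top)=(u\otimes v,\ u\otimes\bar v)/\sqrt2.$$

It is an isometry, because $\operatorname{Re}(st+s\bar t)/2=\operatorname{Re}s\,\operatorname{Re}t$ for complex $s,t$.

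Let $M_1$ apply $M$ to the first factor of the first copy of $\mathcal H$ and the second factor of the second copy. Define $M_2$ in the same way, using the third factor of the second copy. Put $\mathcal N=\mathcal J^*(M_1\oplus M_2)\mathcal J$, so that $0\preceq\mathcal N\preceq I$.

In the YES case, $M$ fixes a unit vector $x\otimes x'$. Then $u=x\otimes x'\otimes\overline{x'}$ satisfies $\mathcal N(uu^\top)=uu^\top$.

In the NO case, let $u,v$ be unit vectors. Tracing out the unused factors expresses $\langle uv^\top,\mathcal N(uv^\top)\rangle$ as a convex combination of values of $M$ on unit product vectors. It is therefore at most $\eta$. Since $\mathcal N^2\preceq\mathcal N$, we get $\|\mathcal N(uv^\top)\|_F\le\sqrt\eta$. As $\mathcal N$ is self-adjoint,

$$\|\mathcal N(H)\|\le\sqrt\eta\,\|H\|_F\qquad\text{for all }H. \tag{3.3}$$

**Step 2: a small sample space.** Consider the symmetric law whose absolute value is $1,2,3,4$ with probabilities $\frac{29}{60},\frac{13}{120},\frac{11}{1260},\frac1{3360}$, and is zero otherwise. Its moments of orders $2,4,6,8$ are $1,3,15,105$, as for a standard Gaussian.

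Append independent coordinates with this law one at a time. After each step, replace the weights by a basic feasible solution of the linear system prescribing all moments of degree at most $8$. In polynomial time, this gives a random vector $\gamma\in\mathbb R^p$ with at most $\binom{p+8}8$ atoms and standard Gaussian moments up to degree $8$.

**Step 3: the vector $y$.** Set

$$y=\big(1,\ \mathcal N(\gamma\gamma^\top-I)/\sqrt2\big).$$

For a unit vector $c=(t,H)$, let $S$ be the symmetric part of $\mathcal N(H)$. Then $\langle y,c\rangle=t+R$, where $R=(\gamma^\top S\gamma-\operatorname{tr}S)/\sqrt2$. The first four moments of $R$ are those of the corresponding Gaussian quadratic form:

$$\mathbb ER=0,\quad\mathbb ER^2=\|S\|_F^2,\quad\mathbb ER^3=2\sqrt2\operatorname{tr}S^3,\quad\mathbb ER^4=3\|S\|_F^4+12\operatorname{tr}S^4.$$

In particular, $\mathbb E\,yy^\top\preceq I$. In the NO case, (3.3) gives

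$$\mathbb E(t+R)^4\le3+8\sqrt{2\eta}+12\eta\le3.1.$$

In the YES case, take $c=(1/\sqrt3,\sqrt{2/3}\,uu^\top)$. Then $\zeta=w^2/\sqrt3$, where $w=|\langle\gamma,u\rangle|$, and $\mathbb E\zeta^2=1$. The known even moments of $w$ and the inequality $(w+\sqrt3)^2\le2(w^2+3)$ give

$$\mathbb E[w^2(w^2-3)^2]=6,\qquad\mathbb E[w^2(w^2-3)^2(w+\sqrt3)^2]\le120.$$

By Cauchy–Schwarz,

$$6-2\sqrt3\,\mathbb Ew^3=\mathbb E[w^2(w-\sqrt3)^2]\ge36/120.$$

Hence $\mathbb Ew^3\le0.95\sqrt3$, which is the required bound on $\mathbb E\zeta^{3/2}$. ∎

We now take a $k$-fold tensor power of $y$ and add about $3.3^k$ independent copies. Since $3.1<3.3$, this is enough to make every projection nearly Gaussian in the NO case. Since $3.3<3/0.95^4$, rare positive spikes still carry almost all the variance in the YES case.

**Theorem 2.** Assume ETH. Fix $r\ge1$ and a sufficiently small $\varepsilon>0$. No polynomial-time algorithm, given $0\preceq A\preceq I$, distinguishes

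$$\operatorname{opt}(A)\ge r-\varepsilon\qquad\text{from}\qquad\operatorname{opt}(A)\le\beta_r+\varepsilon.$$

In particular, (1.2) has no polynomial-time algorithm with a constant factor smaller than $\alpha_r$.

*Proof.* Let $Y=y_1\otimes\dots\otimes y_k$, where the $y_i$ are independent copies of $y$. Then $\mathbb E\,YY^\top\preceq I$. Put $m=\lceil3.3^k\rceil$, take independent copies $Y_{jt}$ of $Y$, and define

$$a=(a^1,\dots,a^r),\qquad a^j=\frac1{\sqrt m}\sum_{t=1}^m(Y_{jt}-\mathbb EY).$$

The blocks are independent and centered, so $\mathbb E\,aa^\top\preceq I$. For fixed $r$ and $k$, the associated matrix $A$ can be constructed in time polynomial in $d$. We show that a value of $k$ depending only on $r$ and $\varepsilon$ gives the stated gap.

**The NO case.** For a matrix $H$ with columns $h_l$, the triangle inequality in $L^2$ gives

$$\big(\mathbb E\|H^\top y\|^4\big)^{1/2}\le\sum_l\big(\mathbb E\langle y,h_l\rangle^4\big)^{1/2}\le\sqrt{3.1}\,\|H\|_F^2.$$

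Conditioning on $y_1$ and using induction on $k$, we obtain

$$\mathbb E\langle Y,c\rangle^4\le3.1^k\|c\|^4\qquad\text{for every }c.$$

Centering increases a fourth moment by a factor of at most $16$. For arbitrary unit vectors $c_1,\dots,c_r$, the vector $(\langle a,c_i\rangle)_{i\le r}$ is therefore a sum of $rm$ independent centered vectors $\xi_{jt}$ with

$$\sum_{j,t}\mathbb E\|\xi_{jt}\|^4\le16r^3\,3.1^k/m\longrightarrow0.$$

Each of its coordinates has variance at most one. By Lemma 1 and (3.2), $\operatorname{opt}(A)\le\beta_r+\varepsilon$ for large $k$.

**The YES case.** Take $c$ from Lemma 4 and let $Z=\langle Y,c^{\otimes k}\rangle$. This is a product of independent copies of $\zeta$. Hence $Z\ge0$, $\mathbb EZ^2=1$, and

$$\theta:=m^{1/4}\,\mathbb EZ^{3/2}\le2\big(0.95\cdot1.1^{1/4}\big)^k\longrightarrow0.$$

For $Z'=Z\,1_{Z>\sqrt m}$, pointwise comparison with $Z^{3/2}$ yields

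$$\mathbb E(Z-Z')^2\le\theta,\qquad\sqrt m\,\mathbb EZ'\le\theta,\qquad m\Pr(Z'\ne0)\le\theta. \tag{3.4}$$

Let $c_j$ equal $c^{\otimes k}$ in block $j$ and zero elsewhere. Denote by $Z_{jt},Z'_{jt}$ the copies of $Z,Z'$ obtained from $Y_{jt}$, and put

$$S_j=\langle a,c_j\rangle=\frac1{\sqrt m}\sum_t(Z_{jt}-\mathbb EZ),\qquad S_j'=\frac1{\sqrt m}\sum_tZ'_{jt}.$$

By (3.4), $\|S_j-S_j'\|_{L^2}\le\sqrt\theta+\theta$. The variables $S_j'$ are independent and nonnegative. Each has second moment at least $1-\theta$, and each vanishes with probability at least $1-\theta$. Restricting to the events where exactly one is nonzero gives $\mathbb E\phi(S')\ge r(1-\theta)^r$. Since $\sqrt\phi$ is $1$-Lipschitz,

$$\sqrt{\operatorname{opt}(A)}\ge\sqrt r\,\big[(1-\theta)^{r/2}-\sqrt\theta-\theta\big].$$

Thus $\operatorname{opt}(A)\ge r-\varepsilon$ for large $k$. Fact 1 completes the proof. ∎

**Remark 1.** Without any complexity hypothesis, $\alpha_r$ is the exact worst-case ratio between the maxima over $\mathrm{St}(n,r)$ and over $\mathcal S_+^{n,r}$, taken over all $n$ and all nonzero $A\succeq0$. Theorem 1 gives the upper bound. For the lower bound, let $a$ be a normalized sum of many independent uniform sign vectors in $\mathbb R^r$. Then $A$ is a projection of rank $r$, while $\operatorname{opt}(A)\le\beta_r+o(1)$ by Lemma 1.

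## 4 General convex quadratic objectives

### 4.1 An algorithm with factor $\tau_r+1+\varepsilon$

Let $\nu^2$ be the optimal value of (1.1), and write

$$h(Z)=\max_{X\in\mathcal S_+^{n,r}}\langle Z,X\rangle.$$

We need two elementary facts, which are proved in Appendix A.

**Lemma 5.** Fix $r$.

1. For fixed $\delta>0$, a feasible $X$ with $\langle Z,X\rangle\ge h(Z)-\delta\|Z\|_F$ can be found in polynomial time.
2. If $n\ge2r+2$, then $\max\{\|\mathcal T\|,\|b\|\}\le19r\nu$.

Let $\mathcal W$ be the set of positive semidefinite matrices $W$, indexed by $[n]\times[r]$, such that

$$W_{ij,ik}=0\quad(j\ne k),\qquad\sum_iW_{ij,ij}=1\quad(j\in[r]).$$

It contains $\operatorname{vec}(X)\operatorname{vec}(X)^\top$ for every feasible $X$. Ordinary Gaussian rounding of this relaxation controls the mass of each column only on average. To obtain concentration, we search a subspace of bounded dimension separately.

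**Algorithm 2** (parameter: a positive integer $D$).

1. Set $V_0=\operatorname{span}\{b\}$.
2. For $t=1,\dots,D$, let $\mathcal T_t=\operatorname{Proj}_{V_{t-1}^\perp}\mathcal T$ and find $W_t$ attaining
$$\sigma_t^2=\max_{W\in\mathcal W}\operatorname{tr}(\mathcal T_tW\mathcal T_t^*).$$
Set $\Sigma_t=\mathcal T_tW_t\mathcal T_t^*/\sigma_t^2$, or $\Sigma_t=0$ if $\sigma_t=0$. Obtain $V_t$ by adding to $V_{t-1}$ the $D$ leading eigenvectors of $\Sigma_t$, omitting those with eigenvalue zero.
3. Draw $c\sim N(0,\Sigma)$, where $\Sigma=D^{-1}\sum_t\Sigma_t$.
4. For this $c$, and for every $c$ in a $1/D$-net of the unit sphere of $V_D$, apply Item 1 of Lemma 5 to $\mathcal T^*c$ with $\delta=1/D$. Return the best point found.

**Theorem 3.** Fix $r$ and $\varepsilon>0$. There is $D$ such that, for all instances of (1.1) with $n\ge2r+2$, Algorithm 2 runs in polynomial time and has factor $\tau_r+1+\varepsilon$ with probability at least $0.9$.

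*Proof.* The running time is polynomial because $\dim V_D\le D^2+1$. Scale the data so that $\max\{\|\mathcal T\|,\|b\|\}=1$. By Lemma 5, $\nu\ge1/(19r)$, so it suffices to control additive errors.

Let

$$\nu_0=\max_{X\in\mathcal S_+^{n,r}}\|\operatorname{Proj}_{V_D}(\mathcal TX+b)\|.$$

The function $c\mapsto h(\mathcal T^*c)+\langle b,c\rangle$ is $(\sqrt r+1)$-Lipschitz. The net therefore supplies a point with

$$\sqrt{q(X)}\ge\nu_0-O_r(1/D). \tag{4.1}$$

Decomposing the optimal vector $\mathcal TX+b$ along $V_{t-1}$ and its complement gives $\nu^2\le\nu_0^2+\sigma_t^2$. Thus $\sigma_t\ge\sigma:=(\nu^2-\nu_0^2)^{1/2}$ for all $t$. By (4.1), we may assume $\sigma>0$.

**Step 1: expected column masses.** Take independent $Y_t\sim N(0,W_t)$, viewed as $n\times r$ matrices, and set

$$Y=D^{-1/2}\sum_tY_t,\qquad c=D^{-1/2}\sum_t\mathcal T_tY_t/\sigma_t,\qquad Z=\mathcal T^*c.$$

Then $c$ has the law used in the algorithm, $c\perp b$, and $\mathbb E\langle Z,Y\rangle=D^{-1}\sum_t\sigma_t\ge\sigma$.

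The covariance of $Y$ lies in $\mathcal W$. We can therefore write $Y_{ij}=\omega_{ij}g_{ij}$, where $\sum_i\omega_{ij}^2=1$ and each row $g_i$ is standard Gaussian. If $\omega_{ij}=0$, we use a new independent variable for $g_{ij}$. Write $\mathbb E[Z_i\mid g_i]=B^ig_i$ for the $i$th row $Z_i$, and put $s_j=\sum_i(B^i_{jj})^2$. By Cauchy–Schwarz,

$$\sigma\le\sum_{i,j}\omega_{ij}B^i_{jj}\le\sum_j\sqrt{s_j}. \tag{4.2}$$

For $\lambda$ in the probability simplex of $\mathbb R^r$, define

$$F_\lambda=\sum_i\max_j\lambda_j(Z_{ij})_+^2.$$

Jensen's inequality and the definition of $\tau_r$, applied to $\operatorname{Diag}(\sqrt\lambda)B^i$, give

$$\mathbb EF_\lambda\ge\langle\lambda,s\rangle/\tau_r. \tag{4.3}$$

**Step 2: concentration.** Each $\Sigma_t$ has trace one. The eigenspaces added at different iterations are mutually orthogonal, and the remaining part of each $\Sigma_t$ has norm at most $1/D$. Hence $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\le2/D$.

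As functions of $c$, both $F_\lambda$ and $\|c\|^2$ have gradients of norm at most $2\|c\|$ almost everywhere. The Gaussian Poincaré inequality bounds their variances by $8/D$. Moreover,

$$\mathbb E\max_{i,j}Z_{ij}^4\le3\sum_{i,j}(\operatorname{Var}Z_{ij})^2\le6/D,\qquad|F_\lambda-F_{\lambda'}|\le\|\lambda-\lambda'\|_\infty\|c\|^2.$$

Fix $\delta>0$. Apply Chebyshev's inequality on a finite net of the simplex and use (4.3). If $D$ is large in terms of $r$ and $\delta$, then with probability at least $0.9$,

$$\|c\|\le1+\delta,\qquad\max_{i,j}|Z_{ij}|\le\delta,\qquad F_\lambda\ge\langle\lambda,s\rangle/\tau_r-\delta^2\quad\text{for all }\lambda. \tag{4.4}$$

**Step 3: a feasible point.** Assume (4.4). The number $F_\lambda$ is the maximum of $\sum_{i,j}\lambda_jP_{ij}(Z_{ij})_+^2$ over row-stochastic matrices $P$. By the minimax theorem, some such $P$ satisfies

$$\sum_iP_{ij}(Z_{ij})_+^2\ge s_j/\tau_r-\delta^2\qquad(j\in[r]).$$

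A vertex of this system has at most $n+r$ nonzero entries, so it splits at most $r$ rows. Discard the split rows, and assign the others according to $P$. Then give row $j$ to column $j$ for each $j\in[r]$, so that no column is empty. These changes cost each column at most $2r\delta^2$ of squared mass.

Optimize each column on its assigned rows. If those entries of $Z$ include a positive one, the column earns the square root of their positive squared mass. Otherwise it earns at least $-\delta$. By (4.2),

$$h(Z)\ge\sigma/\sqrt{\tau_r}-O_r(\delta).$$

Since $c\perp b$ and $\|c\|\le1+\delta$, the algorithm finds a point with

$$\sqrt{q(X)}\ge\sigma/\sqrt{\tau_r}-O_r(\delta+1/D).$$

Combine this with (4.1) and the inequality

$$\max\Big\{\nu_0^2,\ \frac{\nu^2-\nu_0^2}{\tau_r}\Big\}\ge\frac{\nu^2}{\tau_r+1}.$$

Choosing $\delta$ small and then $D$ large proves the theorem. ∎

### 4.2 NP-hardness below $\tau_r$

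The next proposition refines the subspace construction of [13]. Its soundness bound accounts for all squared mass, including mass carried by a vanishing fraction of the vertices. The first step of the proof is a form of fortification [20], and the second is a smoothing of the kind used in [12].

**Proposition 1.** For every sufficiently small $\varepsilon>0$ there is $N$ for which the following problem is NP-hard. The input is a finite probability space of vertices $v$ and a linear space $\mathcal L$ of families $(a_v)$ with $a_v\in\mathbb R^N$. One must distinguish:

- YES: $\mathcal L$ contains a family of coordinate vectors $a_v=e_{\ell(v)}$.
- NO: $\mathbb E_v\|a_v\|_\infty^2\le\varepsilon\,\mathbb E_v\|a_v\|^2$ for every $a\in\mathcal L$.

*Proof.* Start from Fact 2 with $\eta=D^{-3}$. The constants $\delta$, $D$ and $J$ are chosen at the end.

**Step 1: tuples.** Draw a right vertex $w$ with probability proportional to its degree. Form a tuple $U=(u_1,\dots,u_D)$ by placing a random neighbor of $w$ in a uniform position $i$. Fill the other positions independently according to the left degree distribution. Labels of $U$ lie in $[L]^D$, and their projection is $\pi(l)=\pi_{u_iw}(l_i)$. Given $w$, draw a second pair $(U',\pi')$ independently in the same way.

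In the NO case, any two labelings $\ell,\ell'$ of the tuples have agreeing projections with probability at most $D^{-3}$. Indeed, $\ell$ induces a randomized labeling of the left vertices, and $\ell'$ induces one of the right vertices.

The law of $U$ is a product measure. For a function $f$ of $U$, the functions $\mathbb E[f\mid u_i]-\mathbb Ef$ are therefore mutually orthogonal. It follows that $\|\mathbb E[f\mid w]-\mathbb Ef\|_{L^2}\le\|f\|_{L^2}/\sqrt D$, and so

$$\mathbb E[f(U)f'(U')]\le\mathbb Ef\,\mathbb Ef'+\|f\|_{L^2}\|f'\|_{L^2}/D.$$

Let $f,f'\ge0$ have unit $L^2$ norm. The agreeing pairs on which both are at most $D$ contribute at most $D^2\cdot D^{-3}$ to $\mathbb E[ff']$. The pairs with $f>D$ contribute at most $2/D$, since $\mathbb E[f1_{f>D}]\le1/D$. The same holds for $f'>D$. Thus, for all $f,f'\ge0$,

$$\mathbb E\big[f(U)f'(U')\,1_{\pi(\ell(U))=\pi'(\ell'(U'))}\big]\le\frac5D\|f\|_{L^2}\|f'\|_{L^2}. \tag{4.5}$$

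**Step 2: smoothing.** A vertex is now $v=(U_1,\dots,U_J)$, with the product law and label set $([L]^D)^J$. To draw an edge $(v,v',\Pi,\Pi')$, choose $j\in[J]$ uniformly and draw $(U_j,U_j',\pi,\pi')$ as in Step 1. The other coordinates are independent and common to $v$ and $v'$. The maps $\Pi,\Pi'$ apply $\pi,\pi'$ in coordinate $j$ and the identity elsewhere.

Their fibers have size at most $t=L^D$, independently of $J$. Given $v$, two distinct labels have the same image with probability at most $1/J$. Conditioning on $j$ and the common coordinates, and then applying Cauchy–Schwarz, shows that (4.5) also holds for these edges.

**Step 3: the subspace.** Put $(\Pi a_v)_k=\sum_{\Pi(l)=k}a_{v,l}$. Let $\mathcal L$ be defined by $\Pi a_v=\Pi'a_{v'}$ on every edge. A labeling that satisfies all original edges gives the family required in the YES case.

In the NO case, take $a\in\mathcal L$ and write $R(v)=\|a_v\|$, normalized by $\mathbb ER^2=1$. Let $\ell(v)$ attain $f(v)=\|a_v\|_\infty$. Call a label $l$ *large* at $v$ if $|a_{v,l}|>\delta R(v)/t$. There are at most $t^2/\delta^2$ large labels. Let $\mathcal C$ be the event that two of them have the same image under $\Pi$, and define $\mathcal C'$ likewise at $v'$. Then

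$$\Pr(\mathcal C\mid v),\ \Pr(\mathcal C'\mid v')\le t^4/(\delta^4J).$$

Put $k=\Pi(\ell(v))$. Outside $\mathcal C$, no other label in this fiber is large, so

$$f(v)\le\delta R(v)+|(\Pi a_v)_k|=\delta R(v)+|(\Pi'a_{v'})_k|.$$

The last term is always at most $\sqrt t\,R(v')$. Let $\mathcal M$ be the event that some label $l'$ with $\Pi'(l')=k$ has $|a_{v',l'}|>\delta R(v')$. Outside $\mathcal C'$, the last term is at most $(2\delta+1_{\mathcal M})R(v')$. In every case,

$$f(v)\le(\delta+1_{\mathcal C})R(v)+\big(2\delta+\sqrt t\,1_{\mathcal C'}+1_{\mathcal M}\big)R(v').$$

Multiply by $f(v)$ and take expectations. At most $\delta^{-2}$ labels of each $v'$ can witness $\mathcal M$, so its contribution is bounded by that many applications of (4.5). Cauchy–Schwarz handles the other terms and gives

$$\mathbb Ef^2\le3\delta+\frac{(1+\sqrt t)\,t^2}{\delta^2\sqrt J}+\frac5{\delta^2D}.$$

Choose $\delta$, then $D$, and finally $J$, so that the right side is at most $\varepsilon$. All three are constants, so the reduction takes polynomial time. ∎

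**Theorem 4.** Fix $r\ge1$ and a sufficiently small $\varepsilon>0$. For problem (1.1), even with $b=0$, it is NP-hard to distinguish

$$\nu^2\ge1-\varepsilon\qquad\text{from}\qquad\nu^2\le1/\tau_r+\varepsilon.$$

*Proof.* Take $B$ attaining $\tau_r$ in (1.3). After changing column signs and scaling, we have $B_{jj}\ge0$, $\sum_jB_{jj}^2=1$ and $\mathbb E\phi(Bg)=1/\tau_r$.

Fix a small $\theta\in(0,1/r)$. Let $\chi$ equal each $e_j$ with probability $\theta$, and zero otherwise. The vector $\xi=(\chi-\theta e)/\sqrt\theta$ is centered and has covariance $I-\theta ee^\top\preceq I$. Let $(\chi_l,\xi_l)$ be independent copies of $(\chi,\xi)$.

There is $K$, independent of $N$, such that for all $a\in\mathbb R^N$,

$$\mathbb E\phi\Big(\sum_la_lB\xi_l\Big)\le\Big(\frac1{\tau_r}+\frac\varepsilon2\Big)\|a\|^2+K\|a\|_\infty^2. \tag{4.6}$$

Indeed, suppose $\|a\|=1$. If $\|a\|_\infty$ is small, Lemma 1 applies because $\sum_la_l^4\le\|a\|_\infty^2$. Otherwise, the left side is at most $\|B\|_F^2$, which the last term absorbs.

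Take an instance of Proposition 1 with error at most $\varepsilon/(2K)$, and give $\mathcal L$ the norm $(\mathbb E_v\|a_v\|^2)^{1/2}$. Index the rows by pairs $(v,\omega)$, where $\omega$ is an outcome of $(\chi_1,\dots,\chi_N)$, and let $p_{v,\omega}$ be their product probabilities. Define $\mathcal T$ through its adjoint:

$$(\mathcal T^*a)_{(v,\omega),j}=\sqrt{p_{v,\omega}}\;B_{jj}\Big(\sum_la_{v,l}B\xi_l(\omega)\Big)_j,\qquad a\in\mathcal L.$$

In the YES case, take $a_v=e_{\ell(v)}$ and

$$X_{(v,\omega),j}=\sqrt{p_{v,\omega}/\theta}\;\big(\chi_{\ell(v)}(\omega)\big)_j.$$

Then $a$ has unit norm and $X$ is feasible. Consequently,

$$\nu\ge\langle\mathcal T^*a,X\rangle=1-\theta\sum_jB_{jj}(Be)_j,$$

and $\nu^2\ge1-\varepsilon$ if $\theta$ was chosen small enough.

In the NO case, take any unit $a\in\mathcal L$ and any feasible $X$. Apply Cauchy–Schwarz within each column and then across the columns. Since the supports are disjoint, (4.6) gives

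$$\langle\mathcal T^*a,X\rangle_+^2\le\mathbb E_v\mathbb E_\omega\,\phi\Big(\sum_la_{v,l}B\xi_l\Big)\le\frac1{\tau_r}+\varepsilon.$$

Maximizing over $a$ and $X$ proves the claim. ∎

**Remark 2.** For $r=1$, this construction gives $0\preceq A=\mathcal T^*\mathcal T\preceq I$. Now take a direct sum of $r$ copies of $A$. It is then NP-hard to distinguish $\operatorname{opt}(A)\ge r(1-\varepsilon)$ from

$$x^\top Ax\le(1/2+\varepsilon)\|x\|^2\qquad\text{for all }x\ge0. \tag{4.7}$$

As $\alpha_1=\alpha_2=2$, Theorem 2 needs only $\mathrm P\ne\mathrm{NP}$ when $r\le2$.

## 5 Consequences for penalty methods

Let $p(X)$ be either $\sum_{i,j}(X_{ij})_-$ or $\|X_-\|_F^2$. For the trace objective, the corresponding penalty problem of [1] has the value

$$v_\rho(A)=\max_{X\in\mathrm{St}(n,r)}\big\{\operatorname{tr}(X^\top AX)-\rho\,p(X)\big\}.$$

At $\rho=0$, this is an eigenvalue problem.

**Corollary 1.** Fix $r$, and restrict the input to $0\preceq A\preceq I$.

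1. Fix $\rho>0$, and put $\kappa_\rho=(1-\rho+\sqrt{1+\rho^2})/2<1$. For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $v_\rho(A)\ge r-\varepsilon$ from $v_\rho(A)\le r\kappa_\rho+\varepsilon$.
2. Assume ETH. For every sufficiently small $\varepsilon>0$ there is $\rho_0$, independent of $n$, such that for $\rho\ge\rho_0$ no polynomial-time algorithm distinguishes $v_\rho(A)\ge r-\varepsilon$ from $v_\rho(A)\le\beta_r+\varepsilon$.

*Proof.* We have $v_\rho(A)\ge\operatorname{opt}(A)$, and $p(X)\ge\|X_-\|_F^2$ on the Stiefel manifold. Under (4.7), every unit vector $x$ satisfies

$$x^\top Ax-\rho\|x_-\|^2\le(1/2+\varepsilon)(\|x_+\|+\|x_-\|)^2-\rho\|x_-\|^2\le\kappa_\rho+2\varepsilon.$$

Here $\kappa_\rho$ is the largest eigenvalue of the quadratic form $(s+t)^2/2-\rho t^2$. Summing over the columns and rescaling $\varepsilon$ proves Item 1.

For Item 2, we use the rounding behind the error bounds of [2, 3]. Given $X\in\mathrm{St}(n,r)$, let $X'$ keep only a largest positive entry of each row, and put $t=\|X_-\|_F\le\sqrt r$. Orthogonality gives

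$$\|X_+-X'\|_F^2\le\sum_{j\ne k}\langle(x_j)_+,(x_k)_+\rangle\le\sum_{j\ne k}\big(\|(x_j)_-\|+\|(x_k)_-\|\big)\le2r^{3/2}t.$$

Hence $\|X-X'\|_F^2\le3r^{3/2}t$. The proof of Lemma 3 shows that $\operatorname{tr}(X'^\top AX')\le\operatorname{opt}(A)$. Therefore

$$v_\rho(A)\le\operatorname{opt}(A)+\max_{t\ge0}\big(4r^{5/4}\sqrt t-\rho t^2\big).$$

The last term tends to zero as $\rho\to\infty$, and Theorem 2 applies. ∎

**Remark 3.** The penalty algorithm of [1] bounds the objective at each outer iteration by its value at a feasible safeguard point. Suppose it is started at the output of Theorem 1, and no worse safeguard point is ever used. Then its feasible cluster points inherit the guarantee of that theorem. Under ETH, polynomially many further iterations cannot lower the worst-case constant factor below $\alpha_r$.

## 6 Conclusions

For every fixed $r$, we have shown under ETH that the approximation threshold of nonnegative principal component analysis is $\alpha_r$. This is also the exact worst-case gap of its Stiefel relaxation. For the general problem (1.1) with fixed $r$, the NP-hardness threshold and the factor of a randomized algorithm differ by at most $1+\varepsilon$.

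We have not closed this additive gap, or replaced ETH by $\mathrm P\ne\mathrm{NP}$ in Theorem 2 for $r\ge3$. Our lower bounds also do not cover entrywise nonnegative data or the permutation case $n=r$.

## A The proof of Lemma 5

**Item 1.** We may assume $Z\ne0$. For a nonempty row set $S$, put $m_j(S)=\sum_{i\in S}(Z_{ij})_+^2$. The best nonnegative unit column supported in $S$ earns $\sqrt{m_j(S)}$ if $m_j(S)>0$, and $\max_{i\in S}Z_{ij}$ otherwise.

Round each $(Z_{ij})_+^2$ down to a multiple of $\delta^2\|Z\|_F^2/(nr^2)$. Enumerate all choices of distinct anchor rows $i_j\in S_j$. For each choice, dynamic programming over the rows finds one disjoint family $(S_j)$ for every attainable vector of rounded masses. There are at most $(1+nr^2/\delta^2)^r$ such vectors.

In an optimal family, let $i_j$ maximize $Z_{ij}$ over $S_j$. A computed family with these anchors and the same rounded masses loses at most $\delta\|Z\|_F/r$ in each column. Returning the best computed family proves Item 1.

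**Item 2.** Split the rows into two halves, each of size between $2$ and $n-r+1$. Fix a half and a column $j$, and write $\ell(x)=\mathcal T(xe_j^\top)$. Any two nonnegative unit vectors $x,x'$ supported in this half can be completed to feasible matrices using the same other columns. Hence $\|\ell(x-x')\|\le2\nu$.

Take distinct rows $i,i'$ in this half, and let $x_0=(e_i+e_{i'})/\sqrt2$. The identity

$$(e_i-x_0)+(e_{i'}-x_0)=(\sqrt2-2)x_0$$

gives $\|\ell(x_0)\|\le7\nu$. Thus $\|\ell(x)\|\le9\nu$ for every such $x$.

Any matrix splits by column, half and sign into $4r$ pieces with disjoint supports. Cauchy–Schwarz now gives $\|\mathcal T\|\le18\sqrt r\,\nu$. Finally, $\|b\|\le\nu+\sqrt r\,\|\mathcal T\|\le19r\nu$. ∎
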